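# An exact criterion for a nonlocal advantage in one-shot communication over classical channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadavalli and Kunjwal showed that, for regular output-uniform channels and equiprobable messages, a shared correlation increases the one-shot success probability if and only if it beats the local bound of an associated nonlocal game. We extend this equivalence to every finite point-to-point classical channel without feedback, and to every prior. We then determine which correlations give an advantage for at least one such channel. One use of a non-signalling box does so if and only if the box has no *covering model*, a hidden-variable model weaker than a locally causal one.

This condition is strictly stronger than Bell nonlocality. If a box is mixed with the product of its marginals at visibility $v\le 1/2$, then one use of it helps with no channel. The constant $1/2$ is optimal, already for isotropic states of large dimension. At visibility $v\le 1/200$, even arbitrarily many jointly measured copies of a finite-dimensional quantum state help with no channel. Hence there are states with arbitrarily large Bell violations that are useless for this task in any number of copies. We do not determine the optimal many-copy constant.

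## 1 Introduction

To explain a quantum advantage, one needs to know both which resource it requires and which instances of that resource deliver it. For communication over a noisy classical channel, much is known about the first question. Entanglement leaves the Shannon capacity unchanged [2], but it can raise the one-shot zero-error capacity [3] and the one-shot success probability [4]. Yadavalli and Kunjwal [1] showed that any such gain requires preparation contextuality and Bell nonlocality.

The main theorem of Ref. [1] associates a nonlocal game with each regular output-uniform channel, for equiprobable messages. A strategy then has an advantage in the communication task exactly when it has one in the game. The authors ask for a construction that works for every channel. Their theorem also leaves open how much of Bell nonlocality these games can detect.

We settle both points. Channels are finite, point-to-point and used without feedback, and quantum systems are finite-dimensional.

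- **All channels.** We construct a game with a deterministic winning condition for every channel and prior, and prove the equivalence for every non-signalling strategy (Theorem 1). This step is elementary.
- **An exact criterion.** One use of a box helps with some channel if and only if a finite linear program, which mentions no channel, is infeasible. A regular output-uniform channel then always witnesses the advantage (Theorem 2).
- **A sharp noise threshold.** Mixing a box with the product of its marginals at visibility $v\le1/2$ destroys every single-use advantage. For each $v>1/2$, some isotropic state retains an advantage (Theorem 3).
- **Arbitrarily many copies.** For quantum states at visibility $v\le1/200$, no number of copies gives an advantage, whatever the measurements. The same holds up to $v=1/2$ if the receiver measures his copies separately and non-adaptively (Theorem 4).

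The closest earlier work is the following. Matthews [5] gave a linear program for the success probability when *all* non-signalling boxes are available. Barman and Fawzi [6] bounded the resulting gain by a factor $e/(e-1)$. They also observed that coding is a coverage problem and a game with real-valued payoffs, and we use both observations. Hemenway *et al.* [7] bounded the gain from a given box when one bit is sent. Rout *et al.* [8] attach Bell inequalities to bounded-communication tasks. In the opposite direction, channels have been built from certain extremal boxes [9] and from perfect strategies for games [10].

Negative results are known for other tasks. Tavakoli *et al.* [11] found nonlocal correlations that give no advantage in a communication complexity scenario of fixed size. Ref. [12] exhibits entangled states that raise the asymptotic classical capacity of no quantum channel. Kundu and Lalonde [13] bound the values of particular games played with unlimited noisy EPR pairs. Our negative results instead give the exact classical optimum, simultaneously for all classical channels and all numbers of messages.

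Section 2 fixes notation. Sections 3 to 6 present the four theorems in order, and Section 7 lists open problems. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Classical channels

Alice holds a message $m\in[q]$ with prior $p(m)$. She feeds a symbol $x\in X$ into a channel $\mathcal N(y|x)$. Bob receives $y\in Y$ and guesses $m'$. Their strategy is a non-signalling correlation $c(x,m'|m,y)$. With $w(m,x,y)=p(m)\mathcal N(y|x)$, the success probability and its classical maximum are

$$
S=\sum_{m,x,y}w(m,x,y)\,c(x,m|m,y),\qquad
S_{\rm Cl}^{\max}=\max_{x_1,\dots,x_q}\sum_y\max_m w(m,x_m,y). \tag{1}
$$

A channel is *$k$-regular and output-uniform* if $\mathcal N(y|x)\in\{0,1/k\}$ for all $x,y$. Such a channel is a $k$-regular hypergraph on $X$ with one hyperedge per output, where repeated hyperedges are allowed. Several uses of a channel form another channel, so statements about all channels cover all block lengths.

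### 2.2 Boxes and noisy states

A *box* is a non-signalling distribution $P(a,b|s,t)$ on finite alphabets, with Alice's setting $s\in[n]$ and outcome $a\in A$. A protocol that uses $P$ once consists of functions

$$s(m),\qquad x(m,a),\qquad t(y),\qquad m'=g(y,b).$$

Shared randomness adds nothing, because $S$ is linear in the strategy.

We call $P$ *useful* if such a protocol achieves $S>S_{\rm Cl}^{\max}$ for some channel, some $q$ and some prior. A bipartite state is useful if local POVMs on it produce a useful box.

The versions of a box and of a state with *visibility* $v$ are

$$
P_v(a,b|s,t)=vP(a,b|s,t)+(1-v)P(a|s)P(b|t),\qquad
\rho_v=v\rho+(1-v)\rho_A\otimes\rho_B .
$$

Measuring $\rho_v$ produces a box of the form $P_v$. If $\rho$ is the maximally entangled state $\Phi_d$ of local dimension $d$, then $\rho_v$ is the isotropic state $\Phi_{d,v}$.

## 3 The nonlocal game of an arbitrary channel

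For each $y$, let $w_{y,1}<\dots<w_{y,J_y}$ be the distinct positive values of $w(\cdot,\cdot,y)$. Put $w_{y,0}=0$ and $W=\sum_y w_{y,J_y}$. The game $G(\mathcal N,p)$ is played as follows.

- Alice receives a uniformly random $m$ and answers $x$.
- Bob independently receives $(y,j)$, where $1\le j\le J_y$, with probability $(w_{y,j}-w_{y,j-1})/W$. He answers $m'$.
- They lose exactly when $w(m,x,y)\ge w_{y,j}$ and $m'\ne m$.

A communication strategy $c$ plays this game by ignoring $j$. Let $S_{\rm Bell}$ be its winning probability. Let $S^{\max}_{\rm local}$ be the maximum over all Bell-local strategies, including those that use $j$.

**Theorem 1.** *For every channel, every prior and every non-signalling strategy $c$,*

$$
1-S_{\rm Bell}=\frac{1-S}{qW},\qquad 1-S_{\rm local}^{\max}=\frac{1-S_{\rm Cl}^{\max}}{qW}.
$$

*Consequently $S>S_{\rm Cl}^{\max}$ if and only if $S_{\rm Bell}>S_{\rm local}^{\max}$, and $S=1$ if and only if $S_{\rm Bell}=1$.*

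*Proof.* See Appendix A. ∎

For a $k$-regular output-uniform channel and a uniform prior, every output that can occur has $J_y=1$, and $qW=|Y|/k$. We then recover the game and the theorem of Ref. [1].

## 4 Which correlations enhance the one-shot success probability?

These games have a special feature: Bob's answer names a question of Alice, and it helps only if she was actually asked that question. The following definition isolates this feature.

A *test* $\tau$ consists of a setting $t$ for Bob, a map $h$ from his outcomes to $[n]$, and sets $L_1,\dots,L_n\subseteq A$. The score of a box on $\tau$ is

$$
P[\tau]=\sum_b\ \sum_{a\in L_{h(b)}}P(a,b|h(b),t).
$$

An assignment $\alpha\in A^n$ *meets* $\tau$ if $\alpha_s\in L_s$ for some $s$. A *covering model* for $P$ is a probability distribution $\mu$ on $A^n$ such that

$$
P[\tau]\le\mu(\alpha\text{ meets }\tau)\qquad\text{for every test }\tau. \tag{2}
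$$

This is a finite linear system in $\mu$. Tests with constant $h$ give $P(a|s)\le\mu(\alpha_s=a)$, and normalization forces equality. When $\mu$ is a product distribution, the inequalities (2) are Border's conditions from auction theory [14].

**Theorem 2.** *For a box $P$ with $n$ settings on Alice's side, the following are equivalent:*

1. *$P$ is useful.*
2. *For some channel and prior, a protocol that uses $P$ once beats the local bound of $G(\mathcal N,p)$.*
3. *One use of $P$ gives an advantage in sending one of $n$ equiprobable messages over some regular output-uniform channel.*
4. *$P$ has no covering model.*

*Proof.* See Appendix B. ∎

Thus the restricted channels of Ref. [1] already detect every useful box.

Covering models are partial hidden-variable models. Fix $t$ and $h$, and consider a transport problem with supply $\mu(\alpha)$ at $\alpha$, demand $\sum_{b:h(b)=s}P(a,b|s,t)$ at $(s,a)$, and edges $\alpha\to(s,\alpha_s)$. Total supply is one, and so is total demand, by no-signalling. The supply–demand theorem [15] says that such a problem is feasible exactly when no set of demands exceeds the supply adjacent to it. These are the inequalities (2). Hence $\mu$ is a covering model if and only if, for every $t$ and $h$, there is a conditional distribution $\xi(s|\alpha,t,h)$ with

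$$
\sum_{b:h(b)=s}P(a,b|s,t)=\sum_{\alpha:\alpha_s=a}\mu(\alpha)\,\xi(s|\alpha,t,h)\qquad\text{for all }s,a. \tag{3}
$$

The model has to reproduce only the events in which Bob names Alice's actual setting.

**Corollary 1.** *If Alice has two settings and Bob has two outcomes, a box is useful if and only if it is Bell nonlocal.*

*Proof.* Local boxes are never useful. Conversely, suppose there is a covering model, and take $h$ to be a bijection. Equation (3) gives a local model that reproduces $P(a,b|s,t)$ when $h(b)=s$. The model also reproduces $P(a|s)$, and therefore the remaining entries. ∎

## 5 Bell nonlocality is not sufficient: the threshold at visibility 1/2

Beyond the setting of Corollary 1, usefulness is much less robust to noise than nonlocality.

**Theorem 3.**

1. *For every box $P$ and every $v\le1/2$, the box $P_v$ is not useful. In particular, a single copy of $\rho_v$ is not useful, for any state $\rho$.*
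2. *For every $v>1/2$, the state $\Phi_{d,v}$ is useful for all sufficiently large powers of two $d$.*

*Proof.* See Appendix C. ∎

By contrast, for each power of two $d$, the state $\Phi_d$ wins a Khot–Vishnoi game with probability $\Omega(d/\log^2d)$ times the local bound [16, 17]. So $\Phi_{d,v}$ exceeds the local bound by a factor

$$\Omega\!\left(vd/\log^2d\right), \tag{4}$$

and it is Bell nonlocal at any fixed $v>0$ once $d$ is large.

The separation already occurs for two qubits.

**Proposition 1.** *For $v\le1/\sqrt2$, no box obtained by projective qubit measurements on $\Phi_{2,v}$ is useful.*

Vértesi [18] showed that some of these boxes are Bell nonlocal when $v>0.7056$.

*Proof.* Outcomes $\pm1$ are unbiased. Their correlation is $v\,u_s\cdot z_t$ for suitable unit vectors $u_s,z_t\in\mathbb R^3$. Draw $\lambda$ uniformly from the sphere. Given $\lambda$, draw the signs $\alpha_s$ independently with means $\frac{\sqrt\pi}{2}\operatorname{sign}(u_s\cdot\lambda)$. For distinct settings $s,s'$ at angle $\theta$, this gives $\kappa:=\mathbb E[\alpha_s\alpha_{s'}]=\pi/4-\theta/2$.

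Tests with constant $h$ are satisfied. Suppose $h$ takes the two values $s,s'$, and put $C=v\,u_s\cdot z_t$ and $C'=v\,u_{s'}\cdot z_t$. Bounding the concave functions below by their tangents at $\theta=\pi/2$,

$$
|C-C'|\le\sqrt2\sin\tfrac\theta2\le1-\kappa,\qquad |C+C'|\le\sqrt2\cos\tfrac\theta2\le1+\kappa .
$$

Hence $\frac18(1+\kappa\alpha_s\alpha_{s'}+C\alpha_sb+C'\alpha_{s'}b)$ is a probability distribution with the required pair marginals. Under it, $P[\tau]=\Pr(\alpha_{h(b)}\in L_{h(b)})$, which proves (2). ∎

## 6 Arbitrarily many copies of a noisy state

One might hope that joint measurements on many copies restore the advantage. We call a state *$v$-noisy* if it has the form

$$\omega=\rho^{(1)}_v\otimes\dots\otimes\rho^{(\ell)}_v$$

for some $\ell$ and some bipartite states $\rho^{(i)}$ of arbitrary finite dimensions.

**Theorem 4.** *Let $\omega$ be $v$-noisy.*

1. *If $v\le1/200$, then $\omega$ is not useful.*
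2. *If $v\le1/2$, no protocol using $\omega$ gives an advantage when Bob measures his $\ell$ systems separately, with measurements that depend only on $y$. Alice's measurements and Bob's post-processing are unrestricted.*

*Proof.* See Appendix D for part 2 and Appendix E for part 1. ∎

In both parts, the covering model is the product of Alice's marginals. So the assisted protocol does no better than a classical random code whose codewords are drawn independently from the input distributions that the protocol induces.

Combining part 1 with Eq. (4) gives the following.

**Corollary 2.** *As $d$ runs over powers of two, the states $\Phi_{d,1/200}$ have unbounded Bell violations. Yet no tensor power of such a state increases the success probability of any classical channel, for any block length, number of messages or prior.*

## 7 Discussion and outlook

The correspondence between coding and nonlocal games holds for all classical channels, but the games that arise detect only the failure of a covering model. Bell nonlocality, and with it preparation contextuality, is therefore necessary for an advantage [1] without being sufficient. We leave several questions open.

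1. What is the largest $v$ for which no $v$-noisy state is useful? We have shown only that it lies between $1/200$ and $1/2$. Part 2 of Theorem 4 suggests the upper value.
2. Does Proposition 1 extend to general POVMs?
3. Does Theorem 4 have an analogue for many post-quantum boxes under adaptive wirings?
4. We have characterized the useful resources. The complementary question of Ref. [1], namely which channels admit an advantage, is not answered here.

## Appendix A: Proof of Theorem 1

The increments $w_{y,j}-w_{y,j-1}$ with $w_{y,j}\le w(m,x,y)$ sum to $w(m,x,y)$. The losing probability is therefore

$$
1-S_{\rm Bell}=\frac1{qW}\sum_{m,x,y}w(m,x,y)\sum_{m'\ne m}c(x,m'|m,y)=\frac{1-S}{qW}.
$$

The last step uses $\sum_{m'}c(x,m'|m,y)=c(x|m)$ and $\sum_{m,x,y}w(m,x,y)c(x|m)=1$.

The local bound is attained by a deterministic strategy. Fix Alice's answers $x_m$. On question $(y,j)$, Bob's answer $m'$ loses for each $m\ne m'$ with $w(m,x_m,y)\ge w_{y,j}$. An answer maximizing $w(m',x_{m'},y)$ minimizes the number of such $m$ for all $j$ at once. So some optimal local strategy ignores $j$, and the second identity follows from the first. ∎

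## Appendix B: Proof of Theorem 2

Theorem 1 gives $1\Leftrightarrow2$, and $3\Rightarrow1$ is immediate.

**$1\Rightarrow4$.** Suppose $\mu$ is a covering model, and fix a channel, a prior and a protocol. For $y\in Y$ and $\lambda\ge0$, let $\tau(y,\lambda)$ be the test with $t=t(y)$, $h(b)=s(g(y,b))$ and

$$
L_s=\{a:\ w(m,x(m,a),y)>\lambda\text{ for some }m\text{ with }s(m)=s\}.
$$

Abbreviating $g=g(y,b)$, we have $S=\sum_{y,a,b}w(g,x(g,a),y)\,P(a,b|s(g),t(y))$. Writing each weight as $\int_0^\infty\mathbf 1[w>\lambda]\,d\lambda$ gives

$$
\begin{aligned}
S&\le\sum_y\int_0^\infty P[\tau(y,\lambda)]\,d\lambda
\le\sum_y\int_0^\infty\mu\big(\alpha\text{ meets }\tau(y,\lambda)\big)\,d\lambda\\
&=\mathbb E_{\alpha\sim\mu}\sum_y\max_m w\big(m,x(m,\alpha_{s(m)}),y\big)\le S_{\rm Cl}^{\max}.
\end{aligned}
$$

So $P$ is not useful.

**$4\Rightarrow3$.** Suppose there is no covering model. Then $n\ge2$, since for $n=1$ Alice's marginal is a covering model. By the minimax theorem, some distribution over tests has an average score that exceeds the probability with which any single $\alpha$ meets the test. The inequality is strict, so the distribution can be taken rational. This yields a list $\tau_1,\dots,\tau_R$, with repetitions, such that

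$$
\sum_iP[\tau_i]>C:=\max_\alpha\#\{i:\alpha\text{ meets }\tau_i\}.
$$

We may discard tests whose sets are all empty.

Take $X=[n]\times A$, divided into blocks $X^{(s)}=\{s\}\times A$. We introduce three kinds of hyperedges.

1. For each $\tau_i$, include $\{(s,a):a\in L_s\}$. Let $\deg(s,a)\le R$ be the resulting degrees.
2. For each $(s,a)$, include $R-\deg(s,a)$ copies of $\{(s,a)\}\cup X^{(s+1)}$, where $s+1$ is taken modulo $n$. Vertices in the same block now have the same degree.
3. Include copies of each block until all vertices have a common degree $k$. Choose $k$ so large that each block receives more copies than there are hyperedges of kinds 1 and 2 together.

This defines a $k$-regular output-uniform channel. Let $D$ be the number of hyperedges of kinds 2 and 3.

By Eq. (1), a classical code for $n$ equiprobable messages succeeds with probability $1/(nk)$ times the number of hyperedges it intersects. A code that misses a block intersects fewer than $D$ hyperedges. A code that misses no block is an assignment $\alpha$, and it intersects all $D$ hyperedges of kinds 2 and 3. Hence $S_{\rm Cl}^{\max}=(C+D)/(nk)$.

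Now let Alice use the setting $s=m$ and send $(m,a)$. On the output belonging to $\tau_i$, Bob uses the setting $t$ of that test and guesses $h(b)$. On any other output, he names a block that the hyperedge contains. Then

$$
S=\frac{\sum_iP[\tau_i]+D}{nk}>S_{\rm Cl}^{\max}. \qquad ∎
$$

## Appendix C: Proof of Theorem 3

### C.1 No advantage at visibility 1/2

We claim that for $p_s\in[0,1]$ and any probability vector $(r_s)$,

$$
\frac12\sum_s\big[\min(p_s,r_s)+p_sr_s\big]\le1-\prod_s(1-p_s). \tag{5}
$$

Both sides are affine in each $p_s$ on $[0,r_s]$ and on $[r_s,1]$. It therefore suffices to check $p_s\in\{0,r_s,1\}$.

If some $p_s=1$, the right side is $1$ and the left side is at most $\sum_sr_s=1$. Otherwise let $I=\{s:p_s=r_s\}$ and $R=\sum_{s\in I}r_s\le1$. The left side is then

$$
\frac{R+R^2}{2}-\sum_{s<s'\in I}r_sr_{s'}\ \le\ R-\sum_{s<s'\in I}r_sr_{s'}\ \le\ 1-\prod_{s\in I}(1-r_s),
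$$

by Bonferroni's inequality. This proves (5).

Given a test, put $p_s=P(a\in L_s|s)$ and $r_s=P(h(b)=s|t)$. Then

$$P_v[\tau]\le\sum_s\big[v\min(p_s,r_s)+(1-v)p_sr_s\big].$$

For $v\le1/2$ this is at most the left side of (5), because $p_sr_s\le\min(p_s,r_s)$. So the product of Alice's marginals is a covering model, and Theorem 2 applies.

### C.2 An advantage above visibility 1/2

We use the bases of Khot and Vishnoi [16, 17]. Let $d$ be a power of two and $U=\{\pm1/\sqrt d\}^d$. The rows of the Sylvester–Hadamard matrix form a group that acts on $U$ by coordinatewise multiplication. Its orbits are orthonormal bases, and these are Alice's measurements.

For each pair $u,u'\in U$, Bob has the binary measurement that projects onto the unit vector $\varphi$ along $u+u'$. If $u+u'=0$, choose $\varphi$ arbitrarily. On $\Phi_{d,v}$, the outcomes $u$, $u'$ and $\varphi$ each have probability $1/d$, and

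$$\Pr(u,\varphi),\ \Pr(u',\varphi)\ \ge\ \frac{v(1+u\cdot u')}{2d}.$$

Suppose this box has a covering model $\mu$. An assignment is a set $K\subset U$ containing one vector from each basis. Thus $|K|=|U|/d$, and $\mu(u\in K)=1/d$ for each $u$.

Let $u$ and $u'$ lie in different bases $s$ and $s'$. Consider the test in which $h$ sends $\varphi$ to $s'$ and the other outcome to $s$. Take $L_{s'}=\{u'\}$, let $L_s$ consist of all outcomes except $u$, and leave the other sets empty. Inequality (2) reads

$$
\Pr(u',\varphi)+1-\frac2d+\Pr(u,\varphi)\le1-\frac1d+\mu(u,u'\in K).
$$

Hence

$$
\mu(u,u'\in K)\ge\frac{v(1+u\cdot u')-1}{d}. \tag{6}
$$

This also holds within a single basis. There, either $u=u'$ and the left side is $1/d$, or $u\cdot u'=0$ and the right side is nonpositive.

Choose $\gamma\in(0,1)$ with $v(1+\gamma)>1$. Draw $u$ uniformly, and obtain $u'$ by flipping each sign independently with probability $(1-\gamma)/2$, so that $\mathbb E[u\cdot u']=\gamma$. The Bonami–Beckner inequality [19] gives $\Pr(u,u'\in K)\le(|K|/|U|)^{2/(1+\gamma)}$ for every fixed $K$. Averaging (6) therefore yields

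$$
v(1+\gamma)-1\le d^{-(1-\gamma)/(1+\gamma)},
$$

which fails for large $d$. By Theorem 2, the box is then useful. ∎

## Appendix D: Separate measurements on many copies

We prove part 2 of Theorem 4. Since $\rho_v=(\rho_{2v})_{1/2}$, we may assume $v=1/2$.

Let $\nu$ be a distribution on a finite set, and let $Tg=\frac12(g+\mathbb E_\nu g)$. For nonnegative functions $g_1,\dots,g_n$ and independent $b,b^1,\dots,b^n\sim\nu$, we claim

$$
\mathbb E\max_s(Tg_s)(b)\le\mathbb E\max_sg_s(b^s). \tag{7}
$$

Let $h(b)$ be a maximizing index on the left. Put $r_s=\nu(h=s)$ and $p_s(\lambda)=\nu(g_s>\lambda)$. The left side of (7) is at most the integral over $\lambda\ge0$ of the left side of (5). The integral of the right side of (5) equals the right side of (7). This proves the claim.

Inequality (7) extends to product distributions, with $T=T_1\otimes\dots\otimes T_\ell$. Indeed, for $i=1,\dots,\ell$ in turn, hold all other variables fixed and apply (7) to

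$$
g_s(\cdot)=(T_{i+1}\cdots T_\ell f_s)(b_1^s,\dots,b^s_{i-1},\ \cdot\ ,b_{i+1},\dots,b_\ell).
$$

Now fix a test. Bob's outcomes $b=(b_1,\dots,b_\ell)$ have the same product distribution with or without noise. Let $f_s(b)$ be the probability, in the noiseless state and conditional on $b$, that Alice's outcome for setting $s$ lies in $L_s$. In the state $\omega$ this probability is $(Tf_s)(b)$. Therefore

$$
P[\tau]\le\mathbb E\max_s(Tf_s)(b)\le\mathbb E\max_sf_s(b^s)\le1-\prod_s(1-\mathbb Ef_s).
$$

The last step uses $\max_sf_s\le1-\prod_s(1-f_s)$ and independence. So the product of Alice's marginals is a covering model. ∎

## Appendix E: Joint measurements on many copies

We prove part 1 of Theorem 4. For effects $E$ of Alice and $F$ of Bob, write $\langle EF\rangle=\operatorname{Tr}[(E\otimes F)\omega]$, and write $\langle E\rangle$, $\langle F\rangle$ for the marginals. The letter $e$ will denote a probability; exponentials are written $\exp$.

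It suffices to show that, in a $1/200$-noisy state, any effects $E_s$ and any POVM $\{F_s\}$ satisfy

$$
\sum_s\langle E_sF_s\rangle\ge\prod_s\langle E_s\rangle. \tag{8}
$$

To see this, let $E_s$ be the event $a\notin L_s$ and let $F_s$ be the event $h(b)=s$. Then (8) is (2) for the product of Alice's marginals.

The class of $v$-noisy states is symmetric between the parties, contains all product states, and grows with $v$. The three lemmas below concern $1/196$-noisy states.

### E.1 Two bounds on joint probabilities

The first bound uses a symmetric extension, in the spirit of Ref. [20].

**Lemma 1.** *If $\langle E\rangle>0$, then*

$$\frac{\langle EF\rangle}{\langle E\rangle}\le\frac1{196}+\frac{\langle F\rangle}{\sqrt{\langle E\rangle}}.$$

*Proof.* Introduce $k=196$ copies of Bob. Independently for each $i$, give the second half of $\rho^{(i)}$ to a uniformly random copy, and give the others fresh states $\rho_B^{(i)}$. Each copy shares $\omega$ with Alice, and the copies are mutually independent.

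Let $N$ count the copies that observe $F$, and put $\beta=\langle EF\rangle/\langle E\rangle$. Then

$$
(k\beta)^2\le\mathbb E[N^2|E]\le k\beta+\frac{\mathbb E[N(N-1)]}{\langle E\rangle}\le k\beta+\frac{k^2\langle F\rangle^2}{\langle E\rangle}.
$$

Thus $\beta(\beta-1/k)\le\langle F\rangle^2/\langle E\rangle$, which implies the claim. ∎

The second bound uses reverse hypercontractivity. For positive definite states $\sigma_i$, put $\sigma=\bigotimes_i\sigma_i$ and $\mathcal D=\bigotimes_i\mathcal D_i$, where $\mathcal D_i(Y)=vY+(1-v)\operatorname{Tr}(\sigma_iY)\mathbb 1$. Define

$$\|Y\|_\kappa=\Big(\operatorname{Tr}\big[(\sigma^{1/(2\kappa)}Y\sigma^{1/(2\kappa)})^\kappa\big]\Big)^{1/\kappa}.$$

Beigi, Datta and Rouzé [21, Lemma 1, and Theorem 19 with its corollary] prove that, for $Z\ge0$, $Y>0$ and nonzero $\kappa'\le\kappa<1$,

$$
\operatorname{Tr}[\sigma^{1/2}Z\sigma^{1/2}Y]\ge\|Z\|_\kappa\|Y\|_{\kappa/(\kappa-1)},\qquad
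\|\mathcal D(Y)\|_{\kappa'}\ge\|Y\|_\kappa\ \text{ if }\ v\le\frac{1-\kappa}{1-\kappa'} . \tag{9}
$$

For $0<\kappa<1$ and $Y\ge0$, the Araki–Lieb–Thirring inequality [22] gives

$$\|Y\|_\kappa^\kappa\ge\operatorname{Tr}(\sigma Y^\kappa). \tag{10}$$

**Lemma 2.** *For any finite families of effects $E_s,F_s$ with $r=\sum_s\langle F_s\rangle\le1$,*

$$\sum_s\langle E_sF_s\rangle\ge\Big(r\prod_s\langle E_s\rangle\Big)^{14/13}.$$

*Proof.* Take $\sigma_i=\rho_B^{(i)}$, with Bob's spaces restricted to the supports. In the noiseless state, an effect $E$ steers Bob to $\sigma^{1/2}Z\sigma^{1/2}$, where $0\le Z\le\mathbb 1$ and $\operatorname{Tr}(\sigma Z)=\langle E\rangle$. In the state $\omega$ we thus have $\langle EY\rangle=\operatorname{Tr}[\sigma^{1/2}Z\sigma^{1/2}\mathcal D(Y)]$.

Apply (9) with $\kappa=13/14$, $\kappa'=-13$ and $v=1/196$. Then use (10) and $Z^\kappa\ge Z$. For all $Y\ge0$, by continuity,

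$$\langle EY\rangle\ge\big(\langle E\rangle\langle Y^{13/14}\rangle\big)^{14/13}. \tag{11}$$

Put $e_s=\langle E_s\rangle$ and $r_s=\langle F_s\rangle$. We may assume all $e_s>0$ and discard indices with $r_s=0$. Taking $Y=F_s$ in (11) shows that $\chi_s=\langle E_sF_s\rangle/r_s$ is positive.

Next take $Y=\chi_s^{-14}F_s+(\mathbb 1-F_s)$, and set $Q=r_s\chi_s^{-13}+1-r_s$. Then $\langle E_sY\rangle\le Q$. Concavity of the power $13/14$, applied in an eigenbasis of $F_s$, gives $\langle Y^{13/14}\rangle\ge Q$. So (11) yields $Q\le e_s^{-14}$. Summing over $s$,

$$
\sum_sr_s\chi_s^{-13}\le r+\sum_s(e_s^{-14}-1)\le\prod_se_s^{-14}.
$$

By Jensen's inequality, the left side is at least $r\big(\sum_sr_s\chi_s/r\big)^{-13}$. Rearranging proves the lemma. ∎

### E.2 The case with no dominant outcome

**Lemma 3.** *If $\langle F_s\rangle\le5/6$ for all $s$, and $\beta=\sum_s\langle F_s\rangle>0$, then*

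$$\sum_s\langle E_sF_s\rangle\ge\beta\Big(\prod_s\langle E_s\rangle\Big)^{1/\beta}.$$

*Proof.* By the weighted AM–GM inequality, it suffices to treat a single pair. With $e=\langle E\rangle$ and $0<r=\langle F\rangle\le5/6$, we show that $\langle EF\rangle/r\ge e^{1/r}$. Put $z=1/r-1\ge1/5$.

*Case $e\le1/6$.* Here $r\ge\exp(-z)\ge e^z$. Lemma 2 gives

$$\langle EF\rangle/r\ge e^{14/13}r^{1/13}\ge e^{(14+z)/13}\ge e^{1+z},$$

where the last step uses $z\ge1/12$.

*Case $e>1/6$.* Put $L=\mathbb 1-E$ and $p=1-e<5/6$. The case $p=0$ is trivial. We claim that any effects with probabilities $0<p,r\le5/6$ satisfy

$$\langle LF\rangle\le\frac{pr}{p+r-pr}. \tag{12}$$

This finishes the proof, because it gives $\langle EF\rangle/r\ge(1-p)/(1+zp)\ge(1-p)^{1+z}$.

To prove (12), exchange the parties if necessary so that $p\le r$. The right side is then at least $p/2$. If $p\ge9r^2$, Lemma 1 gives $\langle LF\rangle\le(\frac1{196}+\frac13)p<p/2$.

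Otherwise $p\le\min(r,9r^2)$. Lemma 2, applied to $L$ and $\mathbb 1-F$, gives $\langle LF\rangle\le p-(p(1-r))^{14/13}$. So (12) follows if

$$f(p,r):=p(1-r)\,(r/p+1-r)^{13}\ge1 .$$

For $p\le r$ we have $\partial\log f/\partial\log p\le1-13/2<0$, so it suffices to check the largest admissible $p$.

- For $r\le1/9$, we have $f(9r^2,r)\ge8r^2(9r)^{-2}(17/9)^{11}=\frac8{81}(17/9)^{11}>1$.
- For $1/9\le r\le5/6$, the function $f(r,r)=r(1-r)(2-r)^{13}$ is log-concave. Its endpoint values are $\frac8{81}(17/9)^{13}>1$ and $\frac5{36}(7/6)^{13}>1.03$. ∎

### E.3 Proof of inequality (8)

Let $\omega$ be $1/200$-noisy. We may assume all $\langle E_s\rangle>0$. If every $\langle F_s\rangle\le5/6$, then Lemma 3 with $\beta=1$ gives (8).

Suppose instead that $\langle F_1\rangle>5/6$, and put

$$
e=\langle E_1\rangle,\qquad r=1-\langle F_1\rangle<\tfrac16,\qquad \exp(-\Lambda)=\prod_{s\ne1}\langle E_s\rangle .
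$$

We must show that the left side of (8) is at least $e\exp(-\Lambda)$.

**Step 1: small $e$.** By Lemma 2, the left side of (8) is at least each of the two numbers $((1-r)e)^{14/13}$ and $(r\exp(-\Lambda))^{14/13}$. It is therefore at least their geometric mean with weights $1/14$ and $13/14$, which is

$$((1-r)e)^{1/13}\,r\exp(-\Lambda).$$

We are done unless $e>r^{13/12}(1-r)^{1/12}$. In that case

$$r/\sqrt e\le r^{11/24}(1-r)^{-1/24}\le6^{-11/24}(6/5)^{1/24}<0.444,$$

and Lemma 1 gives

$$\beta:=\frac{\langle E_1(\mathbb 1-F_1)\rangle}{e}<0.45. \tag{13}$$

**Step 2: conditioning on a second copy of Alice.** Introduce two copies of Alice, $\mathsf A$ and $\mathsf A'$. Independently for each $i$, give the first half of $\rho^{(i)}$ to $\mathsf A$ with probability $1/200$, give it to $\mathsf A'$ with probability $1/200$, and otherwise discard it. Fill the empty slots with fresh states $\rho_A^{(i)}$. Each copy then shares $\omega$ with Bob.

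Let $J$ be the set of indices given to $\mathsf A$, and let $\mathsf A$ test $E_1$. This event has probability $e$ for every $J$, so conditioning on it does not change the distribution of $J$.

Given $J$ and this event, consider the state of $\mathsf A'$ and Bob. It is the tensor product of two parts: a state on the indices in $J$ that is a product between $\mathsf A'$ and Bob, and the state $\bigotimes_{i\notin J}\rho^{(i)}_{1/199}$. It is therefore $1/199$-noisy, so Lemma 3 applies to it. The marginal of $\mathsf A'$ is unchanged.

Denote expectations in this state by $\langle\cdot\rangle_J$, and put

$$
\beta_J=1-\langle F_1\rangle_J,\qquad G_J=\sum_{s\ne1}\langle(\mathbb 1-E_s)F_s\rangle_J .
$$

Then $\mathbb E_J\beta_J=\beta$.

Evaluate the term $s=1$ of (8) on $\mathsf A$ and the other terms on $\mathsf A'$. Keeping only the runs in which $\mathsf A$ observes $E_1$,

$$
\sum_s\langle E_sF_s\rangle\ge e\,\mathbb E_J\Big[\langle F_1\rangle_J+\sum_{s\ne1}\langle E_sF_s\rangle_J\Big]=e\,(1-\mathbb E_JG_J).
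$$

It remains to prove that $\mathbb E_JG_J\le1-\exp(-\Lambda)$.

**Step 3: averaging over $J$.** We always have $G_J\le\beta_J$ and $G_J\le\sum_{s\ne1}(1-\langle E_s\rangle)\le\Lambda$. The second bound settles $\Lambda=0$. The first bound and (13) settle $\Lambda\ge0.6$, because $1-\exp(-0.6)>0.45$.

Let $0<\Lambda<0.6$. If $0<\beta_J\le5/6$, Lemma 3 and the inequality $1-\exp(-x)\le2x/(2+x)$ for $x\ge0$ give

$$
G_J\le\beta_J\big(1-\exp(-\Lambda/\beta_J)\big)\le\Lambda-\frac{\Lambda^2}{2\beta_J+\Lambda}.
$$

The outer inequality also holds when $\beta_J=0$. Moreover,

$$(2\beta_J+\Lambda)\big(\tfrac56-\beta_J\big)\le\tfrac18\big(\tfrac53+\Lambda\big)^2<\tfrac23 .$$

Hence, for $\beta_J\le5/6$,

$$G_J\le\Lambda-\tfrac32\Lambda^2\big(\tfrac56-\beta_J\big).$$

This bound also holds for $\beta_J>5/6$, since $G_J\le\Lambda$. Averaging over $J$ and using (13),

$$
\mathbb E_JG_J\le\Lambda-\tfrac32\Lambda^2\big(\tfrac56-0.45\big)\le\Lambda-\tfrac12\Lambda^2\le1-\exp(-\Lambda).
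$$

This proves (8), and with it part 1 of Theorem 4. ∎
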